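# A Short Proof and a Correction of the Testing Loss Formula for Dependency Structures in Multimodal Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A joint distribution of two modalities and a label can be estimated by mixing the empirical distribution with a conditionally independent estimator. Wang, Shi, Liang, Tong and Huang stated a formula for the expected χ²-loss of this mixture and for its optimal coefficient. We give a short proof of a corrected formula, for finite alphabets, strictly positive distributions and a known label distribution. The proof splits the estimator into a sample mean and an uncorrelated remainder, and then evaluates four elementary sums. It holds for every sample size and gives both remainder terms exactly. Two corrections are necessary. One printed constant is wrong if its remainder is to be $O(1/n)$, and the printed optimal coefficient must in general be truncated to $[0,1]$.**

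## I. Introduction

When multimodal samples are scarce, it can pay to treat the modalities $X_1,X_2$ as independent given the label $Y$, even if they are not. Following the minimax analysis in [2], Wang et al. [1] consider a linear combination of the empirical distribution and its Markov-structured version. Their main result, [1, Theorem 3], expresses the expected χ²-loss through two quantities $C$ and $V$ and gives the optimal coefficient. No proof is printed in [1], and we know of none published elsewhere.

Such combinations are a form of multinomial shrinkage [3], [4]. The closest calculation we know is that of Sechidis et al. [5], who shrink a two-way table toward the product of its marginals under unweighted squared loss; see also [6]. Their optimal coefficient is computed from the raw second moment of the product estimator. This is a mixed fourth moment of multinomial counts, whose direct expansion involves fifteen coincidence patterns of four sample indices.

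In this work, we avoid that expansion by centering before multiplying, which is the classical decomposition of Hoeffding [7]. Only two coincidence patterns survive, and they affect only a remainder. Everything else is a moment of a single sample. Moreover, the χ²-weights turn each covariance with the empirical distribution into an evaluation at one point. The argument uses no result of [1], and we derive the decomposition directly.

The theorem of [1] cannot be proved verbatim. We recover its loss formula and its value of $C$, but its value of $V$ is off by a nonvanishing constant, and its optimal coefficient can leave $[0,1]$. We prove the corrected statement under the same hypotheses, with the label assumption made precise in Section II-A. Section IV shows that the error in $V$ does not depend on how that assumption is read, and gives the formulas for two other readings.

## II. Problem Formulation and Analysis

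### A. The Combined Estimator

Let $P=P_{X_1X_2Y}$ be strictly positive on $\mathcal X_1\times\mathcal X_2\times\mathcal Y$, where the alphabets have finite sizes $r$, $s$ and $m$. Write $P^{(\mathrm M)}=P_{X_1|Y}P_{X_2|Y}P_Y$, and let $\hat P$ be the empirical distribution of $n\ge1$ i.i.d. samples from $P$.

The empirical Markov-structured distribution is
$$\hat P_{X_1|Y}\hat P_{X_2|Y}\hat P_Y=\hat P_{X_1Y}\hat P_{X_2Y}/\hat P_Y .$$
In [1] the label distribution is treated as known, by putting $\hat P_Y=P_Y$. Since this equality cannot hold for every i.i.d. sample when $m\ge2$, we read it as a substitution:

$$
\hat P^{(\mathrm M)}\triangleq\frac{\hat P_{X_1Y}\,\hat P_{X_2Y}}{P_Y},\qquad
\tilde P\triangleq(1-\alpha)\hat P+\alpha\hat P^{(\mathrm M)}. \tag{1}
$$

This reading reproduces both the constant term of the loss and the value of $C$ given in [1].

### B. Testing Loss and Optimal Coefficient

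**Definition 1.** *For a positive distribution $P$ and a real function $Q$ on the same finite set, let $\chi^2(P,Q)\triangleq\sum_z (P(z)-Q(z))^2/P(z)$. The testing loss is*
$$\mathcal L(\alpha)\triangleq\mathbb E\big[\chi^2(P,\tilde P)\big],$$
*and $\alpha^*$ denotes a minimizer of $\mathcal L$ on $[0,1]$.*

**Definition 2.** *The departure of $P$ from the structure $X_1-Y-X_2$ is measured by*

$$
\begin{aligned}
D&\triangleq\chi^2(P,P^{(\mathrm M)}),\\
S&\triangleq\sum_{x_2,y}\chi^2(P_{X_1|x_2,y},P_{X_1|y})+\sum_{x_1,y}\chi^2(P_{X_2|x_1,y},P_{X_2|y}).
\end{aligned}
$$

Both quantities vanish when $P=P^{(\mathrm M)}$. All $O(\cdot)$ terms below refer to a fixed $P$.

**Theorem 3.** *For every strictly positive $P$, every $n\ge1$ and every real $\alpha$, the estimator (1) satisfies*

$$
\mathcal L(\alpha)=\Big(\frac Cn+\frac Vn+D\Big)\alpha^2-\frac{2C}{n}\,\alpha+\frac{mrs-1}{n}, \tag{2}
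$$

*where*

$$
C=m(rs-r-s)+1+a_n, \tag{3}
$$

$$
V=-6D+S+2(m-1)+b_n. \tag{4}
$$

*The remainders $a_n,b_n$ are $O(1/n)$ and are given exactly by (14) and (15). If $C+V+nD>0$, then*

$$
\alpha^*=\min\{1,\max\{0,\alpha_0\}\},\qquad
\alpha_0\triangleq\frac{C/n}{D+C/n+V/n}. \tag{5}
$$

*Otherwise $\mathcal L$ is constant.*

**Corollary 4.** *If $r,s\ge2$, then for all sufficiently large $n$ we have $\alpha^*=\alpha_0$ and*

$$
\mathcal L(0)-\mathcal L(\alpha^*)=\frac1n\cdot\frac{C^2}{C+V+nD}.
$$

Two special cases show why the statement differs from that of [1].

*Case 1: one label and independent modalities.* Here the optimum can be found without Theorem 3, by a Rao–Blackwell argument [8]. Permuting the $n$ observations of $X_2$ changes neither the law of the dataset nor $\hat P^{(\mathrm M)}$. The average of $\tilde P$ over all these permutations is $\hat P^{(\mathrm M)}$. By convexity, $\mathcal L(\alpha)\ge\mathcal L(1)$ for every real $\alpha$. Thus $\mathcal L'(1)=0$, which in the notation of (2) says that $V=0$ for every $n$.

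*Case 2: one sample and $m\ge2$ labels.* By (3), (14) and the inequality $\sum_y1/P_Y(y)\ge m^2$,

$$
C=m-1+rs\Big(m-\sum_y\frac1{P_Y(y)}\Big)\le(m-1)(1-mrs)<0 .
$$

Hence $\alpha_0<0$, and the truncation in (5) cannot be omitted.

## III. Proof of the Main Result

### A. Decomposition in One Cell

Fix a cell $z=(x_1,x_2,y)$ and write

$$
p=P(z),\quad q=P_Y(y),\quad u=P_{X_1|Y}(x_1|y),\quad v=P_{X_2|Y}(x_2|y),\quad \mu=quv=P^{(\mathrm M)}(z).
$$

For a single sample, let $A=\mathbb 1\{X_1=x_1,Y=y\}$ and $B=\mathbb 1\{X_2=x_2,Y=y\}$. Their centered versions are $A'=A-qu$ and $B'=B-qv$. Put

$$
I=AB,\qquad L=vA+uB-\mu,\qquad G=A'B'/q=I/q-L .
$$

Then $I$ is the indicator of $z$, $\mathbb EL=\mu$, and $g\triangleq\mathbb EG=p/q-\mu$.

Let a bar denote the average over the $n$ samples, so that $\hat P(z)=\bar I$. Expand $\hat P^{(\mathrm M)}(z)=(qu+\bar A')(qv+\bar B')/q$ and separate the diagonal terms of $\bar A'\bar B'$. This gives

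$$
\hat P^{(\mathrm M)}(z)=\bar H+R,\qquad H\triangleq L+\frac Gn,\qquad R\triangleq\frac1{n^2q}\sum_{i\ne j}A_i'B_j'. \tag{6}
$$

A product has mean zero if one of its factors is centered and independent of the others. So $R$ has mean zero and is uncorrelated with every function of one sample. For the same reason, a term $A_i'B_j'A_k'B_l'$ of $R^2$ contributes to the mean only when $(k,l)$ is $(i,j)$ or $(j,i)$. Therefore

$$
\mathbb ER^2=\frac{n-1}{n^3}\,w,\qquad w\triangleq uv(1-qu)(1-qv)+g^2 .
$$

By (6), $\tilde P(z)$ is the sample mean of $I+\alpha(H-I)$ plus the uncorrelated term $\alpha R$. Hence

$$
\mathbb E(\tilde P(z)-p)^2=\alpha^2\Big(\mu-p+\frac gn\Big)^2+\frac1n\operatorname{Var}\big(I+\alpha(H-I)\big)+\alpha^2\frac{n-1}{n^3}w. \tag{7}
$$

### B. Summation over the Cells

Unmarked sums run over all cells. By normalization,
$$\sum p=\sum\mu=1,\qquad \sum p/q=\sum\mu/q=\sum uv=m,\qquad \sum(u+v)=m(r+s).$$
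For probability distributions, $\chi^2(P,Q)=\sum Q^2/P-1$. Since $P_{X_1|x_2,y}(x_1)=p/(qv)$ and $P_{X_2|x_1,y}(x_2)=p/(qu)$, Definition 2 reads

$$
\sum\frac{\mu^2}p=1+D,\qquad \sum\frac{(u+v)\mu}p=m(r+s)+S .
$$

Because $I$ is the indicator of the single outcome $z$, every function $F$ of one sample satisfies

$$
\operatorname{Cov}(I,F)/p=F(z)-\mathbb EF. \tag{8}
$$

The four sums we need are now immediate:

$$
\sum\frac{\operatorname{Var}I}{p}=\sum(1-p)=mrs-1, \tag{9}
$$

$$
\sum\frac{\operatorname{Cov}(I,L)}{p}=\sum(u+v-2\mu)=m(r+s)-2, \tag{10}
$$

$$
\sum\frac{\operatorname{Var}L}{p}=\sum\frac{(u+v)\mu+2uvp-4\mu^2}{p}=m(r+s)+S+2m-4(1+D), \tag{11}
$$

$$
\sum\frac{(\mu-p)g}{p}=\sum\frac{\mu-p}{q}-\sum\Big(\frac{\mu^2}p-\mu\Big)=-D. \tag{12}
$$

*Proof of Theorem 3.* Divide (7) by $p$, sum over the cells and collect powers of $\alpha$. By (9), this gives (2) with

$$
\begin{aligned}
C&=\sum\frac{\operatorname{Var}I-\operatorname{Cov}(I,H)}p,\\
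V&=\sum\frac1p\Big[2(\mu-p)g+\operatorname{Var}H-\operatorname{Cov}(I,H)+\frac{g^2}n+\frac{n-1}{n^2}w\Big].
\end{aligned} \tag{13}
$$

Substitute $H=L+G/n$. The part of $C$ free of $n$ is (9) minus (10), which gives (3). The part of $V$ free of $n$ is twice (12), plus (11), minus (10), which gives (4). The remaining terms are

$$
a_n=-\frac1n\sum\frac{\operatorname{Cov}(I,G)}p=\frac1n\Big[m(r+s+1)-2-rs\sum_y\frac1{P_Y(y)}\Big], \tag{14}
$$

$$
b_n=a_n+\frac1n\sum\frac1p\Big[g^2+2\operatorname{Cov}(L,G)+w+\frac{\operatorname{Var}G-w}{n}\Big]. \tag{15}
$$

The second equality in (14) uses (8), with $G(z)-g=(1-p)/q-u-v+2\mu$. None of $L,G,g,w$ depends on $n$, so both remainders are $O(1/n)$.

Finally, by (1), the coefficient of $\alpha^2$ in $\mathcal L$ equals $\mathbb E\sum(\hat P-\hat P^{(\mathrm M)})^2/p\ge0$. If it is positive, minimizing the quadratic (2) on $[0,1]$ gives (5). If it is zero, then $\hat P=\hat P^{(\mathrm M)}$ almost surely and $\mathcal L$ is constant. ∎

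*Proof of Corollary 4.* By (3), $C\to m(r-1)(s-1)-(m-1)\ge1$. So $\alpha_0\in(0,1]$ for large $n$, provided that $V+nD\ge0$. If $D>0$, this holds eventually because $V$ is bounded. If $D=0$ and $m\ge2$, it holds eventually because $V\to2(m-1)$. If $D=0$ and $m=1$, then $V=0$ by Case 1. Substituting $\alpha_0$ into (2) gives the stated improvement. ∎

## IV. Comparison with the Original Statement

### A. The Printed Constant

Equations (2) and (3), and the ratio $\alpha_0$, are as in [1, Theorem 3]. In place of (4), that theorem has

$$
V=-6D+m(r+s)-2+2S+b_n', \tag{16}
$$

where we have renamed its remainder $b'_n$. Its remainders are described both as being $O(1/n)$ and as tending to constants. The polynomial (2) determines $C$ and $V$, so Theorem 3 gives

$$
b_n'=-m(r+s-2)-S+b_n .
$$

Thus (16) is true under the weaker description, and we have identified the limit of $b'_n$. The claim $b_n'=O(1/n)$ is false for every $P$ unless $r=s=1$.

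The failure can be checked by hand with $m=1$, where $\hat P_Y=P_Y$ always holds and the label assumption needs no interpretation. Let $X_1,X_2$ be independent fair bits. With $O(1/n)$ remainders, (3) and (16) would give $C\to1$, $V\to2$ and $\alpha^*\to1/3$. Case 1 shows instead that $\alpha=1$ is optimal for every $n$.

### B. Other Treatments of the Labels

There are two other natural ways to read the model.

- **(E)** Keep i.i.d. sampling and use $\hat P_Y$ in the denominator of (1), with $\hat P^{(\mathrm M)}=0$ on unobserved classes.
- **(F)** Enforce $\hat P_Y=P_Y$ by drawing exactly $nP_Y(y)$ independent samples from each class $y$, assuming these numbers are integers.

Let $D_y\triangleq\chi^2(P_{X_1X_2|y},P_{X_1|y}P_{X_2|y})$, so that $D=\sum_yP_Y(y)D_y$.

**Proposition 5.** *Let $P$ be strictly positive. Under (E), formula (2) holds with*

$$
C=m(r-1)(s-1)+O(1/n),\qquad V=S-5\sum_yD_y-D+O(1/n).
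$$

*Under (F), it holds with the same expansion of $C$, with $V=S-6\sum_yD_y+O(1/n)$, and with constant term $m(rs-1)/n$.*

*Proof.* Condition on the labels. Let class $y$ contain $N$ samples, and put $q=P_Y(y)$ and $\hat q=N/n$. If $N\ge1$, then on this class $\tilde P=\hat q\tilde P_y$, where $\tilde P_y$ is the one-label estimator built from these $N$ samples. Since $\tilde P_y$ sums to one, the class contributes

$$
\frac{(\hat q-q)^2}{q}+\frac{\hat q^2}{q}\,\chi^2(P_{X_1X_2|y},\tilde P_y)
$$

to $\chi^2(P,\tilde P)$. The second term is absent if $N=0$. By Theorem 3 with $m=1$, its conditional mean is

$$
\frac{\hat q^2}{q}D_y\alpha^2+\frac{\hat q}{nq}\big[(C_y+V_y)\alpha^2-2C_y\alpha+rs-1\big].
$$

Here $C_y=(r-1)(s-1)+O(1/N)$ and $V_y=S_y-6D_y+O(1/N)$, where $S_y$ is the part of $S$ with label $y$.

Now $\hat q\cdot O(1/N)=O(1/n)$ uniformly in $N\ge1$, and $\mathbb E\hat q=q$. Moreover, $\mathbb E(\hat q-q)^2/q=\mathbb E\hat q^2/q-q$ equals $(1-q)/n$ under (E) and $0$ under (F). Taking expectations and summing over $y$ proves both claims. ∎

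Under either reading, $V\to0$ when $P=P^{(\mathrm M)}$. So neither yields (16) with a vanishing remainder when $r,s\ge2$.

## V. Conclusion

For finite alphabets and strictly positive distributions, the testing loss of the combined estimator (1) follows from one orthogonal decomposition and four single-sample sums. The resulting formula is exact at every sample size. It confirms the quadratic form and the constant $C$ of [1], corrects $V$, and gives the optimal coefficient on $[0,1]$.
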